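# One More Vertex Can Save Exponentially Many Simplices in Discrete Simplicial Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Simplicial Embedding (SEM) maps an encoder's output affinely to $L$ groups of $V$ logits and normalizes each group by a softmax. At temperature zero it is a discrete code. We ask whether a larger $L$ can make up for a smaller $V$ when a linear probe on this code must classify without error. For every fixed $V\ge2$, we construct a task that $L$ discrete simplices of size $V+1$ solve, but that requires $2^{\Theta(L)}$ discrete simplices of size $V$. The lower bound allows arbitrary real weights in both the embedder and the probe. It requires correct answers only at distance $\Omega(1/L)$ from the decision boundary. For fixed $V$, polynomial dimension and inverse-polynomial distance from the boundary, we also show that the example is nearly extremal. The cost of shrinking the simplices never exceeds $2^{O(L\log L)}$. It is polynomial if the original probe has polynomial integer weights, or if the new embedding may use a positive temperature.

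## 1 Introduction

Lavoie et al. (2023) introduced Simplicial Embeddings as a layer between a self-supervised encoder and its downstream classifier. The layer has three parameters: the number of simplices $L$, their size $V$, and a temperature $\tau$. Their theorem bounds the expected loss by the training loss, a sampling term, and an expressivity term that vanishes as $\tau\to0$. It does not say how large an embedding must be for the training loss to vanish at that temperature too.

Their experiments suggest an optimistic answer. Accuracy levels off near $V=13$ and keeps improving with $L$. At large $L$, replacing the softmax by an argmax costs less than one point on CIFAR-100. One might therefore hope to strengthen their theorem as follows: beyond some fixed simplex size, polynomially many discrete simplices can fit any well-separated data that a larger size can fit.

We prove that no such size exists. For each fixed $V$, there is a task on which going from size $V+1$ to size $V$ raises the number of simplices needed for zero error from $L$ to $2^{\Theta(L)}$. The smaller simplices may use any affine embedder and any linear probe. They may also be wrong anywhere within distance $c/L$ of the decision boundary, where $c$ depends on $V$.

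That last allowance is the main difficulty. A shallow network can fail to reproduce a decision boundary exactly because of a local obstruction at a corner. Such obstructions disappear once the classes are separated, and binary simplices can then fit the task. We show that they still need an exponential budget. The reason is that a discrete code changes only by jumps, and a large jump inside a class forces a large score on one side of it. We turn this into a region where the classifier has a large relative margin, on a task that admits no such margin.

We also prove two simulation results, again for fixed $V$ and separated classes. Discrete binary simplices can replace larger ones at a cost polynomial in the weight of the original probe. Soft binary simplices can do so at a cost polynomial in the *logarithm* of that weight. Both the zero temperature and the large probe weights of our example are therefore necessary.

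## 2 Related work

Hierarchies in the number of competing affine functions are known for exact representation. Hertrich et al. (2023) proved the conjecture of Wang and Sun (2005) that linear combinations of $n$-term maxima do not give all continuous piecewise linear functions on $\mathbb R^n$. Binary discrete simplices are threshold units, for which Brightwell et al. (1996) and Khalife et al. (2021) give obstructions to exact representation with one hidden layer. Pan and Srikumar (2016) show that reproducing the decision boundary of a ReLU network can take exponentially many threshold units. These results concern exact functions or boundaries, rather than separated classes.

Exponential size bounds for shallow networks usually restrict a layer. For depth-two threshold circuits, Hajnal et al. (1993) bound the top weights and Forster et al. (2001) bound the bottom weights. Tomar (2026) allows arbitrary bottom thresholds under a top gate that is not a threshold. Safran et al. (2024) treat square-loss approximation on real inputs with exponentially bounded weights. Smooth and threshold gates on Boolean inputs have been compared by Maass et al. (1991), DasGupta and Schnitger (1996), and Li et al. (2026). To our knowledge, no superpolynomial separation between consecutive simplex sizes was known for separated classes and unrestricted weights. Our argument uses real inputs and gives no Boolean circuit lower bound.

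The proof borrows several ideas. Iterated jumps are related to the flag functionals of Hadwiger (1957). Repeatedly cutting away part of the domain is familiar from decision-list lower bounds (Turán and Vatan, 1997; Impagliazzo and Williams, 2010). The last step is a discrepancy argument for a halfspace, following Goldmann et al. (1992) and Sherstov (2019). We need a halfspace that remains hard on every large subset of its variables, and we prove that variant. The new ingredient is the geometric reduction from unrestricted weights to a large margin (Lemmas 4–6).

## 3 Discrete Simplicial Embeddings

Let $x\in[-1,1]^d$ be the encoder's output. An **$(L,V,\tau)$-classifier** is a function
$$
g(x)=\sum_{i=1}^L\big\langle w_i,\sigma_\tau(z_i(x))\big\rangle ,
$$
where each $z_i:\mathbb R^d\to\mathbb R^V$ is affine and $w_i\in\mathbb R^V$. For $\tau>0$, $\sigma_\tau$ is the softmax at temperature $\tau$. The map $\sigma_0$ returns the one-hot vector of the first maximal coordinate.

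This covers a linear embedder followed by batch normalization at inference time. A bias in the probe can be absorbed into $w_1$. At $\tau=0$, the logits can always be rescaled into $[-1,1]$.

### 3.1 A task for simplices of size $V+1$

Fix $V\ge2$ and let $d=nV$. Split $x$ into blocks $x_1,\dots,x_n\in\mathbb R^V$. We use three scales, each of order $1/n$:
$$
r=\frac1{2^{V+5}n},\qquad \varepsilon=\frac r{16V^2},\qquad \rho_n=\frac\varepsilon4 .
$$
Consider the polytope
$$
T=\Big\{y\in\mathbb R^V:\ y_t>-1\text{ for all }t,\ \ \textstyle\sum_ty_t<V\Big\},
$$
and put $A=\mathbf 1_{4V\varepsilon T}-2\cdot\mathbf 1_{\varepsilon T}$. Since $(-1,1)^V\subset T\subset(-2V,2V)^V$,
$$
A(y)=\begin{cases}-1&\text{if }\|y\|_\infty<\varepsilon,\\ +1&\text{if }2V\varepsilon\le\|y\|_\infty<4V\varepsilon,\\ 0&\text{if }\|y\|_\infty\ge r/2.\end{cases}\tag{1}
$$
A block thus votes when it is near the origin and abstains when it is far away. The label is the weighted vote
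$$
f_n(x)=\operatorname{sign}\Big(1+2\sum_{b=1}^na_bA(x_b)\Big).\tag{2}
$$
The integers $a_b\in[0,2^n]$ are supplied by Lemma 7, through a random choice.

### 3.2 The cost of shrinking the simplices

**Notation.** For a labelling $f:\mathbb R^d\to\{\pm1\}$, let $\mathcal X_\rho(f)$ be the set of $x\in[-1,1]^d$ such that $f$ is constant on the open $\ell_\infty$-ball of radius $\rho$ around $x$. Oppositely labelled points of this set are at least $2\rho$ apart. We say that $g$ *fits* $f$ on a set if $fg>0$ there. Constants in asymptotic notation may depend on $V$.

**Assumptions.** The simplex size is fixed while $n$ grows. Classifiers have the form above and receive the same encoder output $x$. The lower bound assumes nothing about their weights, precision, Lipschitz constants or logit gaps.

**Theorem 1.** *For every $V\ge2$ there is $c>0$ such that, for all sufficiently large $n$, the weights in (2) can be chosen so that:*

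1. *$f_n$ is the sign of a nowhere-vanishing $(2(V+1)n,\,V+1,\,0)$-classifier with integer probe weights of magnitude at most $2^{n+3}$.*
2. *Every $(L',V,0)$-classifier that fits $f_n$ almost everywhere on $\mathcal X_{\rho_n}(f_n)$ has $L'\ge2^{cn}$.*
3. *The same bound holds for fitting $f_n$ on some finite subset of $\mathcal X_{\rho_n}(f_n)$, on which the classifier of part 1 has no tied logits.*

Part 3 places the example within the assumptions that Lavoie et al. make on representations: bounded logits, with the winner ahead by some $\Delta>0$. On that dataset, size $V+1$ gives zero training error with $O(n)$ simplices. Size $V$ needs exponentially many.

The proof, in Appendix A, has four steps.

1. In any convex region, we find a flat of codimension at most $V-1$ along which the classifier's magnitude is everywhere near its maximum, on at least one side.
2. We choose the region so that, on much of this flat, every block abstains.
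3. Convexity yields an affine cube in the flat on which $\Omega(n)$ blocks vote freely and the rest abstain.
4. On that cube, a small classifier would compute a hard Boolean halfspace with too large a margin.

The extra vertex enters in the second step. An $r$-neighbourhood of the flat has relative volume of order at least $r^{V-1}$, while the voting regions occupy only $O(nr^V)$ of the domain.

The next theorem, proved in Appendix B, limits what any such example can achieve.

**Theorem 2.** *For every $V\ge2$ there is $\nu>0$ with the following property. Let $g$ be an $(L,V,0)$-classifier with $|g|\ge1$ everywhere, and let $W$ be the sum of its absolute probe weights. Let $0<\rho\le1$ and $\Gamma=2d\log_2(2W)/\rho$. Then $f=\operatorname{sign}g$ is fitted on $\mathcal X_\rho(f)$ by:*

1. *an $(L',2,0)$-classifier with $L'\le LW\,\Gamma^\nu$;*
2. *for every $\tau>0$, an $(L',2,\tau)$-classifier with logits in $[-1,1]$ and $L'\le L\,\Gamma^\nu$.*

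*Moreover, the probe of any nowhere-vanishing $(L,V,0)$-classifier can be changed, preserving its sign, so that $|g|\ge1$ and $W\le LV\,(LV)!$.*

## 4 Consequences for the parameters of SEM

In this section, $V$ is fixed and both $d$ and $1/\rho$ are polynomial in $L$.

**There is no worst-case plateau in $V$.** The task $f_n$ has $L=\Theta(n)$ and $W=2^{O(n)}$. By the two theorems, it needs exactly $2^{\Theta(L)}$ discrete simplices of any size between $2$ and $V$. No task of this kind needs more than $2^{O(L\log L)}$.

**A large probe margin restores the plateau.** If $W$ is polynomial, then polynomially many discrete binary simplices suffice. Theorem 1 shows that the factor $W$ in Theorem 2 cannot be replaced by $W^{o(1)}$, even if only one vertex is removed.

**Every positive temperature avoids the exponential cost.** Polynomially many soft binary simplices fit $f_n$ on $\mathcal X_{\rho_n}(f_n)$. Hence no fixed simplex size allows all soft classifiers to be discretized at polynomial cost while preserving their predictions on separated classes. The soft construction uses a new embedder and very large probe weights.

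**The hierarchy also holds for ensembles of oblique trees.** Proposition 1 covers every linear combination of indicators of intersections of $V-1$ halfspaces. It therefore covers sums of decision trees of depth $V-1$ with affine tests and real leaf values. Such a sum needs $2^{\Omega(n)}$ trees to fit $f_n$ on $\mathcal X_{\rho_n}(f_n)$. By the proof of Lemma 1, $O(n)$ trees of depth $V$ suffice.

## 5 Conclusion

For error-free linear probing of discrete SEM, one additional vertex can be worth exponentially many simplices, at every fixed size and on separated classes. A general polynomial trade of $V$ for $L$ therefore needs a further hypothesis, such as a probe margin or a positive temperature.

The result is asymptotic, and its constants deteriorate quickly with $V$. It does not conflict with the plateau observed on natural images. It also gives no constant lower bound on the error probability. Whether the hierarchy persists at constant error, with the same separation between classes, remains open.

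## A Proof of Theorem 1

Write $k=V-1$. A **step function of order $k$ with $p$ terms** is a linear combination of $p$ products, each of at most $k$ indicators of open halfspaces. Empty products are allowed. A logit wins by beating $V-1$ others, so an $(L,V,0)$-classifier agrees almost everywhere with such a function, with $p\le LV$.

Let $\mathcal U$ be the interior of $\mathcal X_{\rho_n}(f_n)$, and define
$$
\mathcal B_s=\{x:\|x_b\|_\infty<s\text{ for some block }b\},\qquad q=3^V,\qquad m=\lfloor n/(4q)\rfloor .
$$

We start with the small classifier. Although $T$ has $V+1$ facets, its indicator needs only $V$ halfspaces at a time.

**Lemma 1.** *For any integers $a_b\in[0,2^n]$, part 1 of Theorem 1 holds.*

*Proof.* Let $\ell_0=V-\sum_ty_t$ and $\ell_t=1+y_t$ for $1\le t\le V$, and put $h_t=\mathbf 1[\ell_t>0]$. The $\ell_t$ sum to $2V$, so $\prod_{t=0}^V(1-h_t)=0$. Telescoping gives
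$$
\mathbf 1_T=\prod_{t=0}^Vh_t=\sum_{i=0}^V(-1)^i\prod_{t<i}(1-h_t)\prod_{t>i}h_t .
$$
The $i$-th product indicates that $0$ is the first maximum of the $V+1$ logits
$$
(-\ell_{i+1},\dots,-\ell_V,\,0,\,\ell_0,\dots,\ell_{i-1}).
$$
Thus each $A(x_b)$ uses $2(V+1)$ simplices. The probe weights are at most $4\cdot2^n+1$ in magnitude, and the score in (2) is always odd. ∎

The next lemma is the classical weight bound for threshold functions (Muroga, 1971).

**Lemma 2.** *Let $g=\sum_{i\le p}w_ih_i$, with each $h_i$ taking values in $\{0,1\}$. There are integers $|w_i'|\le p!$ such that $\sum_iw_i'h_i$ has the sign of $g$ wherever $g\neq0$.*

*Proof.* Consider the inequalities $\operatorname{sign}(g(x))\sum_iw'_ih_i(x)\ge1$, for $g(x)\ne0$. There are finitely many distinct ones, their coefficients lie in $\{0,\pm1\}$, and a multiple of $w$ satisfies them. Take a basic solution, multiply it by the absolute determinant of its basis, and apply Cramer's rule. ∎

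Only the logarithm of these weights will matter, because smoothing produces short trigonometric sums.

**Lemma 3.** *Let $g$ be a step function of order $k$ on $\mathbb R^d$ with $p$ terms, whose absolute coefficients sum to at most $W\ge1$. Let $0<\rho\le1$ and $\Gamma=2d\log_2(2W)/\rho$. There are a random vector $\zeta$ with a density supported on $[-\rho,\rho]^d$ and a function*
$$
Q(x)=\sum_{s=1}^R\beta_s\cos(\xi_s\cdot x+\varphi_s)
$$
*such that $|Q(x)-\mathbb E\,g(x+\zeta)|\le1/2$ on $[-1,1]^d$, and*
$$
R\le p\,\Gamma^{O(1)},\qquad\sum_s|\beta_s|\le W\Gamma^{O(1)},\qquad\|\xi_s\|_1\le\Gamma^{O(1)} .
$$

*Proof.* Let $\zeta$ be the sum of $t\ge k+2$ independent uniform points of $[-\rho/t,\rho/t]^d$. Then
$$
|\mathbb Ee^{i\xi\cdot\zeta}|\le\big(t/(\rho\|\xi\|_\infty)\big)^t.
$$

Each product in $g$ has the form $H(Px/\sqrt d)$, where $P$ has at most $k$ orthonormal rows and $|H|\le1$. For $x\in[-2,2]^d$, all coordinates of $Px/\sqrt d$ lie in $[-2,2]$. We may therefore take $H$ to be $2\pi$-periodic in each coordinate.

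The function $u\mapsto\mathbb EH(u+P\zeta/\sqrt d)$ is continuous. Its Fourier mode at an integer vector $l$ corresponds to the frequency $\xi=P^\top l/\sqrt d$, which satisfies $\|\xi\|_\infty\ge\|l\|_\infty/d$ and $\|\xi\|_1\le\|l\|_2$. The coefficient of this mode has magnitude at most
$$
\min\big\{1,\ (td/(\rho\|l\|_\infty))^t\big\}.
$$
Keep the modes with $\|l\|_\infty\le D:=\lceil2td/\rho\rceil$. The uniform error is at most
$$
\sum_{s>D}(3s)^k\Big(\frac D{2s}\Big)^t\le2^{-t}(3D)^{k+1}.
$$
For a suitable $t=O(\log(2Wd/\rho))$, this is at most $1/(2W)$, and $D\le\Gamma^{O(1)}$. Sum over the terms of $g$ and take real parts. ∎

We now turn to the jumps of a step function $g$. Let $\mathcal H$ be the set of its hyperplanes, so that $|\mathcal H|\le N:=kp$. A *flat* is $\mathbb R^d$ or a nonempty intersection of members of $\mathcal H$. For a flat $F$, let $F^\circ$ be $F$ with all hyperplanes of $\mathcal H$ that do not contain $F$ removed. A step function on $F$ is defined on $F^\circ$ and uses only those hyperplanes.

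Let $F'\subset F$ be flats whose dimensions differ by one, and fix a vector $v$ parallel to $F$ but not to $F'$. The two *traces* of a step function $h$ on $F$ are
$$
h^\pm(x)=\lim_{t\downarrow0}h(x\pm tv),\qquad x\in (F')^\circ .
$$
In a trace, each factor whose hyperplane contains $F'$ becomes $0$ or $1$, and the other factors are unchanged. We will use three consequences.

- Taking a trace does not increase the order, the number of terms, or the sum of absolute coefficients.
- If $h$ has order $s\ge1$, the *jump* $h^+-h^-$ has order $s-1$. Indeed, a product with no such factor cancels, and every other product loses a factor.
- The value at $x$ of an iterated trace of $g$ is a value that $g$ takes on open sets arbitrarily close to $x$.

**Lemma 4.** *Let $K$ be nonempty, open and convex, and let $M>0$ be the maximum of $|g|$ on $K\cap(\mathbb R^d)^\circ$. There are a flat $F$ of codimension $j\le k$ meeting $K$, and iterated traces $g_1,\dots,g_{2^j}$ of $g$ on $F$, such that*
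$$
\sum_i|g_i(x)|\ge\frac M{2(2N)^k}\qquad\text{for every }x\in F^\circ\cap K .
$$

*Proof.* Put $M_j=M(2N)^{-j}$. Start with $F_0=\mathbb R^d$ and $h_0=g$. Suppose that $h_j$ is a step function of order $k-j$ on a flat $F_j$ of codimension $j$, that it is a signed sum of $2^j$ iterated traces, and that $|h_j|\ge M_j$ somewhere on $F_j^\circ\cap K$.

If $|h_j|\ge M_j/2$ on all of $F_j^\circ\cap K$, we are done. This must happen when $j=k$, since $h_k$ is constant.

Otherwise, two points of $F_j^\circ\cap K$ have values differing by at least $M_j/2$. Perturb them so that the segment between them avoids all flats of codimension two in $F_j$. The segment lies in $K$ and crosses at most $N$ flats of codimension one in $F_j$. At one crossing, the jump has magnitude at least $M_j/(2N)=M_{j+1}$. Take that flat as $F_{j+1}$ and that jump as $h_{j+1}$. ∎

The section $F\cap K$ might be tiny, or it might lie where the classifier is allowed to be wrong. The next lemma avoids both problems.

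**Lemma 5.** *Suppose that each nonempty open convex $K\subseteq(-1,1)^d$ is assigned an affine subspace $F(K)$ of codimension at most $k$ that meets $K$. Suppose that at most $J$ distinct subspaces are used. Then, for some $K$, with $j$ the codimension of $F(K)$,*
$$
\operatorname{vol}_{d-j}\big((F(K)\cap K)\setminus\mathcal B_r\big)\ge\frac{2^d}{4J(4\sqrt d)^k}.
$$

*Proof.* We partition the open cube by repeated cuts, starting from $K=(-1,1)^d$. At each step put $F=F(K)$ and $C=F\cap K$. Write $F=P^{-1}(0)$, where $P:\mathbb R^d\to\mathbb R^j$ is affine and its linear part has orthonormal rows. Define
$$
\phi(u)=\operatorname{vol}_{d-j}(K\cap P^{-1}(u)).
$$

If $j=0$, take $E=K$ as the last piece. If $j\ge1$, then $\phi$ is positive near $0$ and log-concave by the Brunn–Minkowski inequality. A supergradient of $\log\phi$ at $0$ gives a unit vector $v$ such that $\phi(u)\le\phi(0)$ whenever $v\cdot u\ge0$. Cut off
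$$
E=K\cap\{x:v\cdot P(x)\ge0\}
$$
and continue with $K\setminus E$. This set is nonempty, open, convex and disjoint from $F$. No subspace can recur, so the process ends with at most $J$ pieces. Each piece $E$ is convex and contains its section $C$.

Call a piece *bad* if $\operatorname{vol}_{d-j}(C\cap\mathcal B_r)\ge\phi(0)/2$. By convexity,
$$
(1-r)(C\cap\mathcal B_r)+rE\ \subseteq\ E\cap\mathcal B_{2r}.
$$
For a bad piece and $u\in P(E)$, the multiplicative Brunn–Minkowski inequality therefore shows that the section of $E\cap\mathcal B_{2r}$ over $ru$ has volume at least
$$
(\phi(0)/2)^{1-r}\phi(u)^r\ge\phi(u)/2 .
$$
Integrating over $u$, and using $r^j\ge r^k$, gives
$$
\operatorname{vol}(E\cap\mathcal B_{2r})\ge\tfrac12r^k\operatorname{vol}(E).
$$
For $j=0$, this inequality follows directly from the definition of a bad piece.

The pieces are disjoint, and $\mathcal B_{2r}$ occupies a fraction at most $n(2r)^V$ of the cube. The bad pieces thus occupy a fraction at most
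$$
2r^{-k}\,n(2r)^V=2^{V+1}nr=\tfrac1{16}.
$$
So some piece that is not bad has volume at least $2^d/(2J)$. For this piece, $P(E)\subseteq[-2\sqrt d,2\sqrt d]^j$ and $\phi\le\phi(0)$ on $P(E)$. Hence $\phi(0)\ge\operatorname{vol}(E)/(4\sqrt d)^j$. At least half of $C$ lies outside $\mathcal B_r$, which proves the claim. ∎

We next find many freely voting blocks inside such a section. We use the theorem of Karpovsky and Milman (1978): if $\mathcal A\subseteq[q]^s$ and
$$
|\mathcal A|>\sum_{i<m}\binom si(q-1)^{s-i},
$$
then the projection of $\mathcal A$ onto some $m$ coordinates is all of $[q]^m$.

**Lemma 6.** *Let $n$ be sufficiently large. Let $C\subseteq(-1,1)^d$ be convex and relatively open in an affine subspace of codimension $j\le k$, and suppose that*
$$
\operatorname{vol}_{d-j}(C\setminus\mathcal B_r)\ge2^{d-n/(32q)}.
$$
*There are a set $S$ of $m$ blocks and an affine map $\Lambda:([-1,1]^V)^S\to C$ such that, for all $y$,*
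$$
\Lambda(y)_b=ry_b\quad(b\in S),\qquad\|\Lambda(y)_b\|_\infty\ge r\quad(b\notin S).
$$

*Proof.* Let $\pi_I$ be the projection onto a set $I$ of blocks. Call $(I,C')$ *admissible* if $C'\subseteq C$ is convex and $\|x_b\|_\infty\ge r$ for all $x\in C'$ and $b\notin I$. Its *density* is the fraction of $[-1,1]^{V|I|}$ covered by $\pi_I(C'\setminus\mathcal B_r)$. For each block $b$, the complement of $\mathcal B_r$ is covered by the $2V$ halfspaces $\{\pm x_{b,t}\ge r\}$.

*An initial pair.* By the Cauchy–Binet formula, there are $j$ coordinates whose deletion reduces volume on the affine subspace by a factor of at most $d^{j/2}$. Let $I$ omit the blocks containing them. For each omitted block, intersect $C$ with whichever of its $2V$ halfspaces retains the most volume outside $\mathcal B_r$. Deleting further coordinates cannot decrease the fraction covered. We obtain an admissible pair with $|I|\ge n-k$ and density at least
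$$
2^{-n/(32q)}(2V\sqrt d)^{-k}\ge2^{-n/(16q)} .
$$

*Removing thin blocks.* Put $\delta=1/(2V)$. Suppose that $\pi_I(C')$ contains no segment of length $\delta$ parallel to some coordinate axis of a block $b\in I$. Intersect $C'$ with a halfspace for $b$ that retains at least $1/(2V)$ of the density, and remove $b$ from $I$. By Fubini's theorem, deleting the thin coordinate multiplies the covered fraction by at least $2/\delta=4V$. The new pair is admissible and has at least twice the density.

This can happen at most $n/(16q)$ times. We end with $|I|\ge n/2$ and density at least $2^{-n/(16q)}$. Moreover, for each of the $d'=V|I|$ remaining coordinates $t$, there are $x^{t,+},x^{t,-}\in C'$ with $\pi_I(x^{t,+}-x^{t,-})=\delta e_t$. The affine map
$$
\Lambda_0(y)=\frac1{d'}\sum_t\Big(\frac{1+y_t}2x^{t,+}+\frac{1-y_t}2x^{t,-}\Big)
$$
sends $[-1,1]^{d'}$ into $C'$ and satisfies $\pi_I\Lambda_0(y)=\pi_I\Lambda_0(0)+\frac{\delta}{2d'}y$.

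*Centring $m$ blocks.* Divide each block's cube into $q=3^V$ equal subcubes. The words in $[q]^I$ whose cells meet $\pi_I(C')$ form a fraction at least $2^{-n/(16q)}$ of all words. By Chernoff's bound,
$$
\Pr[\operatorname{Bin}(|I|,1/q)<m]\le e^{-n/(16q)}<2^{-n/(16q)} .
$$
The Karpovsky–Milman theorem gives $S\subseteq I$ of size $m$ on which every word occurs. In particular, every orthant contains a point of $\pi_S(C')$ whose coordinates all have magnitude at least $1/3$. The convex hull of these points has support function at least $\frac13\|\cdot\|_1$. Hence $\pi_S(C')\supseteq[-\frac13,\frac13]^{mV}$.

Choose $x'\in C'$ with $\pi_Sx'=-\frac13\pi_S\Lambda_0(0)$, and put $\Lambda_1=\frac34x'+\frac14\Lambda_0$. This map takes values in $C'$, and
$$
\pi_I\Lambda_1(y)=o+\eta y,\qquad \pi_So=0,\qquad\eta=\frac\delta{8d'}\ge\frac1{16V^2n}\ge r .
$$
For coordinates $t$ in the blocks $I\setminus S$, fix $y_t\in\{\pm1\}$ so that $|o_t+\eta y_t|\ge\eta$. Rescale the remaining arguments by $r/\eta$. Admissibility takes care of the blocks outside $I$. ∎

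The set $S$ depends on the classifier, so the vote must be hard on every large set of blocks. For $\psi:\{\pm1\}^S\to\mathbb R$ and $S'\subseteq S$, write $\hat\psi(S')=\mathbb E[\psi(y)\prod_{b\in S'}y_b]$, with $y$ uniform.

**Lemma 7.** *For each $\beta\in(0,1)$ there is $\gamma>0$ such that, for all large $n$, some integers $a_1,\dots,a_n\in[0,2^n]$ have the following property. For every $S\subseteq[n]$ with $|S|\ge\beta n$, there is a nonzero $\psi:\{\pm1\}^S\to\mathbb R$ with*
$$
\operatorname{sign}\psi(y)=\operatorname{sign}\sum_{b\in S}a_by_b,\qquad\mathbb E|\psi|\ge2^{\gamma n}\max_{S'}|\hat\psi(S')| ,
$$
*where $\operatorname{sign}0=0$.*

*Proof.* Draw $\alpha_b$ independently and uniformly from $[0,1]$. Put $a_b=\lfloor2^n\alpha_b\rfloor$ and $\omega_b=2^{-n}a_b$.

For fixed $\theta\ge1$, we have $\Pr[|\sin2\theta\alpha_b|\le3\kappa]\le c_0\kappa$ for an absolute constant $c_0$. Let $s=\lceil\beta n/2\rceil$. For a sufficiently small $\kappa=\kappa(\beta)\le1$, the probability that this event occurs for at least $s$ indices is at most $\binom ns(c_0\kappa)^s\le2^{-s}$.

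Take a union bound over a $\kappa/2$-net of $[1,2^{\beta n/4}]$. Passing from the net to all $\theta$ changes the sine by at most $\kappa$, and so does rounding $\alpha_b$ to $\omega_b$. We can thus fix the weights so that, for every $\theta\in[1,2^{\beta n/4}]$, all but at most $\beta n/2$ indices satisfy $|\sin2\theta\omega_b|\ge\kappa$. For these indices, both $|\sin\theta\omega_b|$ and $|\cos\theta\omega_b|$ are at most $e^{-\kappa^2/8}$.

Fix $S$, write $\omega\cdot y=\sum_{b\in S}\omega_by_b$, and define
$$
\chi_{S'}(\theta)=\mathbb E\Big[e^{i\theta\,\omega\cdot y}\prod_{b\in S'}y_b\Big],\qquad\lambda=e^{-\kappa^2\beta n/32}.
$$
Since $\lambda^{-2}\le2^{\beta n/4}$, for $1\le|\theta|\le\lambda^{-2}$ we have
$$
|\chi_{S'}(\theta)|=\prod_{b\in S'}|\sin\theta\omega_b|\prod_{b\in S\setminus S'}|\cos\theta\omega_b|\le\lambda^2.\tag{3}
$$

Set $Z=\omega\cdot y/\lambda$ and $\psi=Ze^{-Z^2/2}$. Let $G$ be a standard Gaussian. The identity $ze^{-z^2/2}=-i\,\mathbb E[Ge^{iGz}]$ gives
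$$
|\hat\psi(S')|\le\mathbb E\,|G\,\chi_{S'}(G/\lambda)|=O(\lambda^2).
$$
Here we used (3) when $\lambda\le|G|\le1/\lambda$, and $|\chi_{S'}|\le1$ elsewhere.

In the same way, for $t\in\{1,\sqrt2\}$,
$$
\mathbb Ee^{-t^2Z^2/2}=\mathbb E\chi_\emptyset(tG/\lambda)=\frac\lambda{t\sqrt{2\pi}}\int_{-1}^1\chi_\emptyset(\theta)\,d\theta+O(\lambda^2).
$$
On $[-1,1]$ we have $\chi_\emptyset(\theta)\ge\cos^n\theta$, so the integral is at least $n^{-1/2}$. Finally, $|z|e^{-z^2/2}\ge e^{-z^2/2}-e^{-z^2}$, and hence $\mathbb E|\psi|=\Omega(\lambda/\sqrt n)$. The required ratio is $\Omega(1/(\lambda\sqrt n))$, which is exponential in $n$. ∎

Fix the weights in (2) by Lemma 7 with $\beta=1/(5q)$, so that $m\ge\beta n$ for large $n$. We can now prove the lower bound for all step functions.

**Proposition 1.** *There is $c_1=c_1(V)>0$ such that, for large $n$, every step function of order $V-1$ that fits $f_n$ almost everywhere on $\mathcal U$ has at least $2^{c_1n}$ terms.*

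*Proof.* Apply Lemma 2, double the resulting function, and add $1$. At the cost of one extra term, we obtain a step function $g$ with odd integer values that still fits $f_n$ almost everywhere on $\mathcal U$. Let $p$ be its number of terms. Its absolute coefficients sum to at most $2p\cdot p!$.

There are at most $J=(N+1)^k$ flats of codimension at most $k$. If $4J(4\sqrt d)^k>2^{n/(32q)}$, then $p\ge2^{\Omega(n)}$ already. Otherwise, apply Lemma 5 to the flats assigned by Lemma 4, and then apply Lemma 6. We obtain $K$, $M$, $F$, traces $g_i$, a set $S$, and a map $\Lambda$ into $F\cap K$.

*A large margin on the flat.* Put
$$
\bar g=\sum_ig_i,\qquad\mu=\max\Big\{1,\ \frac M{2(2N)^k}\Big\}.
$$
At a point of $F^\circ\cap K$, every trace is an odd integer of magnitude at most $M$. If the point also lies in $\mathcal U$, then $f_n$ is constant nearby, so every trace has the sign of $f_n$. There is then no cancellation in $\bar g$, and Lemma 4 gives
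$$
|\bar g|/\mu\le B:=2(4N)^k\ \text{ on }F^\circ\cap K,\qquad f_n\,\bar g/\mu\ge1\ \text{ on }F^\circ\cap K\cap\mathcal U.\tag{4}
$$

The image of $\Lambda$ is compact and $F\cap K$ is relatively open. We can therefore translate $\Lambda$ within $F$, by less than $\varepsilon/4$ in $\ell_\infty$, so that its image stays in $K$ and $\Lambda(0)\in F^\circ$. Extend $\Lambda$ affinely. Then $h=(\bar g\circ\Lambda)/\mu$ is defined almost everywhere on $\mathbb R^{mV}$. It is a step function of order $k$ with at most $2^kp$ terms, and its absolute coefficients sum to at most $2^{k+1}p\cdot p!$.

*Encoding the Boolean vote.* For $u\in\{\pm1\}^S$, let $y^u$ have blocks $\frac{3V\varepsilon}{2r}u_be_1$. Suppose that
$$
\|y-(y^u+y^v)\|_\infty\le\rho':=\frac\varepsilon{4r}=\frac1{64V^2}.
$$
Then $y\in[-1,1]^{mV}$, and the blocks of $x=\Lambda(y)$ fall into three cases:

- If $b\in S$ and $u_b\ne v_b$, then $x_b$ is within $\varepsilon/2$ of $0$.
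- If $b\in S$ and $u_b=v_b$, then $x_b$ is within $\varepsilon/2$ of $\pm3V\varepsilon e_1$.
- If $b\notin S$, then $\|x_b\|_\infty\ge r-\varepsilon/4$.

By (1), $A(x_b)=u_bv_b$ on $S$ and $A(x_b)=0$ elsewhere. These values persist under perturbations smaller than $\varepsilon/2=2\rho_n$. Thus $x\in\mathcal U$ and
$$
f_n(x)=\operatorname{sign}\Big(1+2\sum_{b\in S}a_bu_bv_b\Big).
$$

*A matrix of low rank.* Apply Lemma 3 to $h$ with radius $\rho'$, and put $X_{uv}=Q(y^u+y^v)$. Here $\Gamma\le(pn)^{O(1)}$. Each cosine contributes a matrix of rank at most two, so $\operatorname{rank}X\le(pn)^{O(1)}$. By (4),
$$
|X_{uv}|\le B+1,\qquad X_{uv}\cdot\operatorname{sign}\Big(1+2\sum_{b\in S}a_bu_bv_b\Big)\ge\frac12 .
$$

Take $\psi$ from Lemma 7 and let $\Psi_{uv}=\psi((u_bv_b)_{b\in S})$. The eigenvalues of this symmetric matrix are $2^m\hat\psi(S')$. Since the $a_b$ are integers, its nonzero entries agree in sign with those of $X$. Therefore
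$$
\tfrac12\,4^m\,\mathbb E|\psi|\le\langle\Psi,X\rangle\le\|\Psi\|_{\rm op}\sqrt{\operatorname{rank}X}\,\|X\|_F\le4^m(B+1)\sqrt{\operatorname{rank}X}\,\max_{S'}|\hat\psi(S')| .
$$
It follows that $2^{\gamma n}\le(pn)^{O(1)}$, and so $p\ge2^{\Omega(n)}$. ∎

It remains to return to SEM and extract a finite dataset.

**Proof of Theorem 1.** Part 1 is Lemma 1. Take $c=c_1/2$, so that $V2^{cn}<2^{c_1n}$ for large $n$. Part 2 then follows from Proposition 1.

For part 3, choose a dense sequence $x^1,x^2,\dots$ in $\mathcal U$ that avoids the finitely many hyperplanes on which the classifier of Lemma 1 has ties. Suppose that every initial segment is fitted by some $(L',V,0)$-classifier with $L'<2^{cn}$.

Each of these classifiers is a combination of fewer than $V2^{cn}$ products of at most $k$ indicators $\mathbf 1[\ell>0]$ or $\mathbf 1[\ell\ge0]$. After removing constant factors, normalize the coefficient vector of each affine function $\ell$, including its constant term, to unit length. By Lemma 2, the outer coefficients may be taken from a fixed finite set. Along a subsequence, the pattern of terms and the outer coefficients are constant, and every $\ell$ converges to a nonzero affine function.

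The limiting step function fits $f_n$ at every $x^s$ off its hyperplanes. Both functions are locally constant on $\mathcal U$ away from those hyperplanes, so the limit fits $f_n$ almost everywhere on $\mathcal U$. This contradicts Proposition 1. Some initial segment is therefore the required dataset. ∎

## B Proof of Theorem 2

The final assertion of the theorem is Lemma 2 with $p=LV$.

For the two simulations, apply Lemma 3 to $g$. On $\mathcal X_\rho(f)$ we have $f(x)\,\mathbb Eg(x+\zeta)\ge1$, and hence $fQ\ge1/2$. It suffices to approximate $Q$ uniformly within $1/4$.

Choose $D\le\Gamma^{O(1)}$ with $D\ge1$, $\|\xi_s\|_1\le D$ and $\sum_s|\beta_s|\le WD$. Each of the at most $L\Gamma^{O(1)}$ cosines has the form $\cos(Du+\varphi)$, where $u\in[-1,1]$ is linear in $x$. We approximate each within $1/(4WD)$.

*Part 1.* A staircase in $u$ with $O(WD^2)$ steps achieves this accuracy. Each step has the form $\mathbf 1[\ell(x)>0]=\sigma_0(0,\ell(x))_2$ and uses one binary simplex. The total is at most $LW\Gamma^{O(1)}$.

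*Part 2.* A Taylor polynomial of degree $s=O(D+\log(2WD))\le\Gamma^{O(1)}$ approximates the cosine within $1/(8WD)$. We realize this polynomial by finite differences, as in Mhaskar (1996).

The function $\phi(t)=\sigma_\tau(t,0)_1$ is analytic and is not a polynomial. Hence there is $t_0\in(-\frac12,\frac12)$ at which none of its derivatives vanishes. For $0\le j\le s$,
$$
\eta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,\phi(t_0+i\eta u)\ \longrightarrow\ \phi^{(j)}(t_0)\,u^j
$$
uniformly on $[-1,1]$ as $\eta\to0$. The $s+1$ binary simplices with logits $(t_0+i\eta u,\,0)$, for $0\le i\le s$, therefore approximate the polynomial to any desired accuracy. Their logits lie in $[-1,1]$ for small $\eta$. The total is at most $L\Gamma^{O(1)}$. ∎
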